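\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\numberwithin{equation}{section}

\DeclareMathOperator{\grad}{grad}
\newcommand{\D}{\mathrm{D}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\title{A short proof of global convergence for the\\ scaled Riemannian conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Sato and Iwai that the Fletcher--Reeves method with a scaled vector transport converges globally on a Riemannian manifold.
The usual proof establishes a sufficient descent condition, solves a recurrence for the norms of the search directions, and compares Zoutendijk's series with the harmonic series.
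Here these steps are replaced by a single inequality for an energy, the remaining decrease of the objective function multiplied by the squared norm of a rescaled search direction.
No series is summed, and the proof is self-contained.
Without further work, it allows the value $c_2=1/2$ in the strong Wolfe conditions and gives a sharper conclusion.
\end{abstract}

\section{Introduction}
The conjugate gradient method of Hestenes and Stiefel \cite{HS} was extended from linear equations to the minimization of a smooth function $f$ on $\mathbb R^n$ by Fletcher and Reeves \cite{FR}.
With $g_k:=\grad f(x_k)$, their search directions are
\begin{equation}\label{euclid}
\eta_k=-g_k+\beta_k\eta_{k-1},\qquad \beta_k=\norm{g_k}^2/\norm{g_{k-1}}^2 .
\end{equation}
Global convergence, in the sense that $\liminf_{k\to\infty}\norm{g_k}=0$, was proved by Zoutendijk \cite{Z} for exact line searches, and by Al-Baali \cite{AB} under the strong Wolfe conditions with $c_2<1/2$.
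Al-Baali's proof rests on the sufficient descent condition, which says that $-\ip{g_k}{\eta_k}/\norm{g_k}^2$ has a positive lower bound.
Later work reached $c_2=1/2$ and showed that descent alone is enough \cite{LHY,DY96,DHLSYY}.

On a Riemannian manifold, the vector $\eta_{k-1}$ in \eqref{euclid} must first be carried to the tangent space at $x_k$, by parallel translation \cite{Smith} or by a vector transport \cite{AMS}.
Ring and Wirth \cite{RW} proved global convergence when the transport does not lengthen $\eta_{k-1}$.
Sato and Iwai \cite[Thm.~4.2]{SI} removed this assumption by shortening the transported vector whenever it is too long.
Their proof follows Al-Baali's, as does the proof of its extension in \cite{SaIi}.
A general framework for such methods is given in \cite{Sato22}.

The present article proves the theorem of Sato and Iwai by means of the energy
\[
E_k=\bigl(f(x_k)-f_*\bigr)\,\frac{\norm{\eta_{k-1}}^2}{\norm{g_{k-1}}^4},\qquad f_*:=\lim_{j\to\infty}f(x_j).
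\]
The decrease of the first factor and the increase of the second are both controlled by the square of the same number, $r_k=-\ip{g_k}{\eta_k}/\norm{g_k}^2$.
They can therefore be compared without knowing how large $r_k$ is.
If the gradients stay away from zero, the decrease eventually wins.
This forces $r_k\to0$, which the line search does not allow.

Section \ref{setup} fixes the notation, and Section \ref{method} recalls the algorithm.
The whole convergence proof is in Section \ref{analysis}.
Section \ref{comparison} compares it with earlier proofs and identifies the ingredients taken from them, and Section \ref{conclusion} closes the article.

\section{Setup for Riemannian optimization}\label{setup}
We wish to minimize a function $f$ on a Riemannian manifold $M$.
As in the convergence analysis of \cite{SI}, $f$ is of class $C^1$ and bounded below.
Base points are omitted from inner products and norms.

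\subsection{Retraction and scaled vector transport}
A retraction \cite{AMS} is a smooth map $R:TM\to M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $\D R_x(0)=\mathrm{id}_{T_xM}$.
For $\eta,\xi\in T_xM$, the differentiated retraction and the scaled vector transport of \cite{SI} are
\[
\mathcal T^R_\eta(\xi):=\D R_x(\eta)[\xi],\qquad
\mathcal T^0_\eta(\xi):=\frac{\norm{\xi}}{\norm{\mathcal T^R_\eta(\xi)}}\,\mathcal T^R_\eta(\xi),
\]
the latter being defined when $\mathcal T^R_\eta(\xi)\neq0$.

\subsection{Strong Wolfe conditions}\label{wolfesec}
For $x_k\in M$ and $\eta_k\in T_{x_k}M$, put $g_k:=\grad f(x_k)$ and $\phi_k(\alpha):=f(R_{x_k}(\alpha\eta_k))$.
If $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$, the chain rule gives
\begin{equation}\label{chain}
\phi_k'(0)=\ip{g_k}{\eta_k},\qquad
\phi_k'(\alpha_k)=\ip{g_{k+1}}{\mathcal T^R_{\alpha_k\eta_k}(\eta_k)}.
\end{equation}
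We call $\eta_k$ a descent direction if $\phi_k'(0)<0$.
Given $0<c_1<c_2<1$, the strong Wolfe conditions on $\alpha_k>0$ are
\begin{align}
\phi_k(\alpha_k)&\le\phi_k(0)+c_1\alpha_k\phi_k'(0),\label{W1}\\
\abs{\phi_k'(\alpha_k)}&\le c_2\abs{\phi_k'(0)}.\label{W2}
\end{align}
They can be met along any descent direction.
Indeed, since $\phi_k$ is bounded below, there is a first $\alpha>0$ with $\phi_k'(\alpha)=c_2\phi_k'(0)$, and this $\alpha$ satisfies both conditions.

\section{The scaled conjugate gradient method on a Riemannian manifold}\label{method}
The following is Algorithm 3.2 of \cite{SI}, except that we also admit $c_2=1/2$.

\begin{algorithm}[H]
\caption{The scaled Fletcher--Reeves method of Sato and Iwai}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $0<c_1<c_2\le1/2$ and $x_0\in M$, and let $\eta_0=-g_0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Take any $\alpha_k>0$ satisfying \eqref{W1} and \eqref{W2}, and let $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$.
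\STATE Let $\tau_{k+1}=\mathcal T^R_{\alpha_k\eta_k}(\eta_k)$ if this vector has norm at most $\norm{\eta_k}$, and $\tau_{k+1}=\mathcal T^0_{\alpha_k\eta_k}(\eta_k)$ otherwise.
\STATE Let $\beta_{k+1}=\norm{g_{k+1}}^2/\norm{g_k}^2$ and $\eta_{k+1}=-g_{k+1}+\beta_{k+1}\tau_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If some $g_k$ vanishes, the iteration is understood to remain at the critical point $x_k$, and there is nothing to prove.
We therefore assume from now on that $g_k\ne0$ for all $k$.

Step 4 multiplies $\mathcal T^R_{\alpha_k\eta_k}(\eta_k)$ by a number in $[0,1]$ so that the result is no longer than $\eta_k$.
Together with \eqref{chain} and \eqref{W2}, this gives
\begin{equation}\label{tau}
\norm{\tau_k}\le\norm{\eta_{k-1}},\qquad
\abs{\ip{g_k}{\tau_k}}\le c_2\abs{\ip{g_{k-1}}{\eta_{k-1}}},\qquad k\ge1.
\end{equation}
Nothing else about $\tau_k$ will be used.

\section{Convergence analysis of the algorithm}\label{analysis}
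We work under the Lipschitz condition of \cite{SI}: for some $L>0$,
\begin{equation}\label{lip}
\abs{\D(f\circ R_x)(t\eta)[\eta]-\D(f\circ R_x)(0)[\eta]}\le Lt
\end{equation}
for all $x\in M$, all unit vectors $\eta\in T_xM$, and all $t\ge0$.

\subsection{Decrease in a single step}
We begin with the classical estimate for one Wolfe step \cite{W,Z}.

\begin{Prop}\label{prop}
Assume \eqref{lip}. If $\eta_k$ is a descent direction and $\alpha_k$ satisfies \eqref{W1} and \eqref{W2}, then
\begin{equation}\label{decrease}
\bigl(f(x_k)-f(x_{k+1})\bigr)\norm{\eta_k}^2\ge\kappa\ip{g_k}{\eta_k}^2,\qquad \kappa:=c_1(1-c_2)/L.
\end{equation}
\end{Prop}

\begin{proof}
By \eqref{W2}, and by \eqref{lip} with $\eta=\eta_k/\norm{\eta_k}$ and $t=\alpha_k\norm{\eta_k}$,
\[
(1-c_2)\abs{\phi_k'(0)}\le\phi_k'(\alpha_k)-\phi_k'(0)\le L\alpha_k\norm{\eta_k}^2 .
\]
Substitute this lower bound for $\alpha_k$ into \eqref{W1}, which reads $f(x_k)-f(x_{k+1})\ge c_1\alpha_k\abs{\phi_k'(0)}$.
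\end{proof}

\subsection{Global convergence}
Put
\[
u_k:=\eta_k/\norm{g_k}^2,\qquad r_k:=-\ip{g_k}{u_k}.
\]
The next lemma comes from resolving Step 5 into components along and orthogonal to the gradient.

\begin{Lemma}\label{lemma}
In Algorithm \ref{alg}, every $\eta_k$ is a descent direction, and for $k\ge1$,
\begin{align}
\abs{r_k-1}&\le c_2\abs{r_{k-1}},\label{along}\\
\norm{u_k}^2&\le\norm{u_{k-1}}^2+r_k^2/\norm{g_k}^2.\label{across}
\end{align}
\end{Lemma}

\begin{proof}
Dividing $\eta_k=-g_k+\beta_k\tau_k$ by $\norm{g_k}^2$, we have
\[
u_k=-\frac{g_k}{\norm{g_k}^2}+\frac{\tau_k}{\norm{g_{k-1}}^2}.
\]
Taking the inner product with $g_k$ and using \eqref{tau} gives \eqref{along}.
Since $r_0=1$ and $c_2\le1/2$, the inequality \eqref{along} keeps every $r_k$ in the interval $(0,2)$, so that $\eta_k$ is a descent direction.

The component of $u_k$ orthogonal to $g_k$ equals that of $\tau_k/\norm{g_{k-1}}^2$, and so has length at most $\norm{u_{k-1}}$ by \eqref{tau}.
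The component along $g_k$ has length $r_k/\norm{g_k}$.
The Pythagorean theorem gives \eqref{across}.
\end{proof}

In particular, by Subsection \ref{wolfesec}, a step size is available at each successive iteration.
We can now prove the theorem of Sato and Iwai.

\begin{Thm}\label{main}
Let $f$ be of class $C^1$ and bounded below, and assume \eqref{lip}.
Then every sequence $\{x_k\}$ generated by Algorithm \ref{alg} satisfies
\begin{equation}\label{goal}
\liminf_{k\to\infty}\norm{\grad f(x_k)}=0.
\end{equation}
\end{Thm}

\begin{proof}
By Lemma \ref{lemma} and Prop.~\ref{prop}, $f(x_k)$ decreases to a finite limit $f_*$.
Put $\delta_k:=f(x_k)-f_*$ and $E_k:=\delta_k\norm{u_{k-1}}^2\ge0$.
Using \eqref{decrease} divided by $\norm{g_k}^4$, and then \eqref{across}, we obtain
\begin{equation}\label{energy}
E_k-E_{k+1}
=(\delta_k-\delta_{k+1})\norm{u_k}^2-\delta_k\bigl(\norm{u_k}^2-\norm{u_{k-1}}^2\bigr)
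\ge\Bigl(\kappa-\frac{\delta_k}{\norm{g_k}^2}\Bigr)r_k^2 .
\end{equation}
If \eqref{goal} fails, then $\delta_k/\norm{g_k}^2\to0$, so that $E_k-E_{k+1}\ge\kappa r_k^2/2$ for all large $k$.
The nonnegative sequence $\{E_k\}$ is then eventually decreasing, hence convergent, and therefore $r_k\to0$.
Letting $k\to\infty$ in \eqref{along} gives $1\le0$, a contradiction.
\end{proof}

\begin{Remark}
The statement in \cite{SI} mentions, along with \eqref{lip}, its consequence $\sum_j\ip{g_j}{\eta_j}^2/\norm{\eta_j}^2<\infty$, which is Zoutendijk's condition.
If this condition is assumed in place of \eqref{lip} and the lower bound on $f$, the same proof applies with $\delta_k:=\sum_{j\ge k}\ip{g_j}{\eta_j}^2/\norm{\eta_j}^2$ and $\kappa:=1$.
\end{Remark}

\begin{Remark}\label{sharper}
The contradiction arises as soon as $\limsup_{k\to\infty}\delta_k/\norm{g_k}^2<\kappa$.
The proof thus shows that
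\[
\liminf_{k\to\infty}\frac{\norm{\grad f(x_k)}^2}{f(x_k)-f_*}\le\frac{L}{c_1(1-c_2)},
\]
which is stronger than \eqref{goal}.
The right-hand side is the bound that \eqref{decrease} gives for the steepest descent method.
\end{Remark}

\begin{Remark}\label{wider}
The inequalities \eqref{tau} survive multiplication of $\tau_k$ by a number in $[-1,1]$.
Hence the proof covers all parameters with $\abs{\beta_k}\le\norm{g_k}^2/\norm{g_{k-1}}^2$.
Moreover, $c_2\le1/2$ served only to give $r_k>0$, so any $c_2<1$ is allowed if the $\eta_k$ are known to be descent directions.
These extensions are known on $\mathbb R^n$ \cite{GN,DHLSYY}, and the first is known on manifolds for $c_2<1/2$ \cite[Thm.~3.3]{SaIi}.
\end{Remark}

\section{Comparison with existing proofs}\label{comparison}
To compare arguments rather than notation, we express Al-Baali's proof \cite{AB}, as it is used in \cite{SI,SaIi}, in terms of $u_k$ and $r_k$.
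It shares \eqref{decrease} and \eqref{along} with ours, and continues with the following steps.
\begin{enumerate}
\item[(i)] Prove the uniform bounds $(1-2c_2)/(1-c_2)\le r_k\le1/(1-c_2)$.
\item[(ii)] Sum \eqref{decrease} to obtain Zoutendijk's condition.
\item[(iii)] Use the lower bound in (i) to turn that condition into $\sum_k\norm{u_k}^{-2}<\infty$.
\item[(iv)] Expand $\norm{\eta_k}^2$, and estimate the cross term by \eqref{W2} and the upper bound in (i).
\item[(v)] Solve the resulting recurrence to get $\norm{u_k}^2=O(k)$ when \eqref{goal} fails.
\item[(vi)] Contradict (iii) by the divergence of the harmonic series.
\end{enumerate}
Of (i), the proof of Thm.~\ref{main} uses only the sign of $r_k$.
Step (iv) is replaced by the Pythagorean theorem, which needs no information about the line search.
Steps (ii), (iii), (v), and (vi) are together replaced by \eqref{energy}.
The difference shows at $c_2=1/2$, where the lower bound in (i) is zero and the deduction (iii) breaks down, while Section \ref{analysis} is unaffected.

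The closest earlier proofs that avoid sufficient descent are the Euclidean ones in \cite{DY96,DHLSYY}.
They observe that two consecutive values of $r_k$ cannot both be small, and the last sentence of our proof is a qualitative form of that observation.
In those papers it is used in addition to a growth estimate for the search directions and a comparison of series, both of which are absent here.
The recent analysis for vector optimization in \cite[Thm.~4.3]{LP} also passes through linear growth and the harmonic series.

The other ingredients have precedents as well.
The quantities $\norm{u_k}^2$ and $r_k$ are standard in the study of the Fletcher--Reeves method.
Dai and Yuan \cite{DY99} derive the counterpart of \eqref{across} for their own choice of $\beta_k$ by completing a square, and then sum it; see \cite{Sato16} for the Riemannian version.
Weighted gaps in the objective value are familiar potentials in convex optimization \cite{BG}, and replacing a comparison of series by the monotonicity of a product is the idea behind Kummer's test \cite{Knopp}.
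What is new here, as far as we know, is the energy $E_k$ and the inequality \eqref{energy}, in which $r_k^2$ is a common factor.

\section{Concluding Remarks}\label{conclusion}
We have proved the global convergence theorem of Sato and Iwai under its original hypotheses.
The proof uses the decrease in one Wolfe step, one orthogonal decomposition, and the convergence of bounded monotone sequences.
It also isolates the role of the scaled vector transport.
The scaling makes the coefficient of $\norm{u_{k-1}}^2$ in \eqref{across} equal to one, so that only multiples of $r_k^2$ remain on the right-hand side of \eqref{energy}.

\end{document}
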